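# Confidence band for persistent homology of an intrinsic density filtration on Rips complex in any separable metric space

Claude

*Autonomous unpublished manuscript*

Shin [2016] sought a confidence band for the persistent homology of a smoothed density that uses no grid, only the distances between sample points. That band contains a discretization term which does not shrink with the sample size, and it is confined to Euclidean space. In this paper we put a different density function on the Rips complex, for which both restrictions disappear.

In Hilbert space, the persistence diagram of this function is exactly that of the Epanechnikov kernel density estimator (KDE). In **every separable metric space and for every distribution**, the part of the diagram above a level $\ell>0$ lies within

$$23\sqrt{\frac{\log(24/(\alpha\ell))}{n}}$$

of its population counterpart with probability at least $1-\alpha$. This holds simultaneously for all bandwidths and all homological degrees. The rate $n^{-1/2}$ is optimal, and for the whole diagram we lose a factor $\sqrt{\log n}$. For a fixed distribution, bandwidth and level, we also prove that a bootstrap band is asymptotically valid under a nondegeneracy condition. These results are statistical: we do not give a polynomial-time algorithm for general metric spaces.

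Section 1 reviews earlier work. Section 2 defines the filtration and identifies what it measures. Section 3 proves the finite-sample band. Section 4 treats the bootstrap and gives lower bounds.

## 1 Summary of Shin [2016] and related work

### 1.1 Notation and assumptions

**Assumption 1.** *The data $X_1,\dots,X_n$ are independent draws from a Borel probability measure $P$ on a separable metric space $(\mathbb X,d)$.*

Let $P_n$ be the empirical measure. We write $\nu h=\int h\,d\nu$ and $m(\nu)=\nu(\mathbb X)$. For a signed measure $g$, $|g|$ is its variation measure. The Epanechnikov kernel, the smoothed density and the KDE are

$$K_r(x,y)=\big(1-d(x,y)^2/r^2\big)_+,\qquad p_r(x)=PK_r(x,\cdot),\qquad \widehat p_r(x)=P_nK_r(x,\cdot).$$

We omit the normalizing constant, which in dimension $q$ has the form $C_Kr^q$.

**Definition 1.** *Let $\{F_L\}_{L>0}$ be spaces that grow as $L$ decreases, and let $\ell\ge0$. Then $\mathrm{PH}^\ell_k$ is the diagram of the module equal to $H_k(F_L)$ for $L>\ell$ and to zero for $L\le\ell$. Homology is singular, with coefficients in a field. The bottleneck distance $d_B$ between diagrams $\mathrm{PH}^\ell_*$ is the supremum over $k$. For a function $f$, $\mathrm{PH}^\ell_*(f)$ refers to $F_L=\{f>L\}$.*

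Thus all bars are cut off at $\ell$, and $\mathrm{PH}^0_*$ is the whole diagram. We use two standard tools.

* **Stability.** A module is q-tame if its maps between distinct levels have finite rank. Two $\varepsilon$-interleaved q-tame modules satisfy $d_B\le\varepsilon$ [Chazal et al., 2016].
* **Contraction.** Let $\sigma_i$ be independent uniform signs, let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\Theta$ be convex and increasing. For bounded $A\subset\mathbb R^n$,
$$\mathbb E\,\Theta\Big(\sup_{u\in A}\sum_i\sigma_i\varphi_i(u_i)\Big)\le \mathbb E\,\Theta\Big(\sup_{u\in A}\sum_i\sigma_iu_i\Big).$$
For expected suprema of absolute values, the comparison holds up to an absolute constant, also with Gaussian multipliers [Ledoux and Talagrand, 1991, Theorem 4.12 and its proof, Corollary 3.17].

### 1.2 Key results

Bobrowski et al. [2014] estimated level sets in $\mathbb R^q$ by unions of $r$-balls around the sample points where the KDE is large. For compactly supported kernels, Shin [2016] bounded the distance from the resulting diagram to that of $p_r$ by

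$$\|\widehat p_r-p_r\|_\infty+\widehat c_r,\qquad \widehat c_r=\max_i\sup_{\|x-X_i\|\le r}|\widehat p_r(x)-\widehat p_r(X_i)|,$$

and bootstrapped the first term. The second term does not tend to zero when $r$ is fixed. Shin also states a Rips version, although the Čech–Rips inclusions invoked for it do not by themselves control a Rips complex at a single radius.

Root-$n$ bands for the diagram of $p_r$ in Euclidean space are due to Fasy et al. [2014] and Chazal et al. [2018]. Phillips et al. [2015] approximate the diagram of the Gaussian kernel distance by weighted Rips complexes, up to a constant factor. Oudot and Waas [2026] justify a single function-filtered Rips complex for data close to a Riemannian manifold.

For general metric spaces, there are stability theorems and laws of large numbers for density-sensitive filtrations [Blumberg and Lesnick, 2020; Hellmer and Spaliński, 2024]. They pass through Prokhorov-type distances, whose convergence rates depend on dimension. The sampling bounds of Kolbe and Mayr [2026] depend on the doubling dimension and the diameter. The confidence intervals of Blumberg et al. [2014] concern a different target, the law of the diagram of a subsample of fixed size. We know of no earlier root-$n$ band for a density filtration that holds in all separable metric spaces with no change of scale.

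We borrow several ideas.

* Sub-measures and their barycenters come from the distance to a measure [Chazal et al., 2011].
* Adams et al. [2024] filter probability measures by averages of pairwise distances.
* Carlsson and Carlsson [2023] use convex duality to model Gaussian KDE level sets exactly. Our Theorem 3 is in the same spirit.
* Symmetrization for data-dependent classes appears in Cannon et al. [2002].

Bender and Krauthgamer [2026], Bei and Wu [2026] and He [2026] showed that $O(\varepsilon^{-2})$ sampled vertices suffice to estimate the Max-Cut density of a graph within $\varepsilon$. Those results concern an optimal value. Here we must control the homology of all upper level sets of a pairwise objective.

## 2 How to define a density filtration from distances alone

We assign a density to parts of the distribution instead of to locations. Let $\mathrm{Sub}(P)=\{\nu:0\le\nu\le P\}$, with the total variation metric.

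**Definition 2.** *A profile is a non-increasing function $w:[0,\infty)\to[-3,1]$. Put $W(x,y)=w(d(x,y))$, $W\nu(x)=\int W(x,y)\,d\nu(y)$ and $W(\nu,\nu')=\nu'(W\nu)$. Define*

$$\Phi(\nu)=\frac{W(\nu,\nu)}{m(\nu)},\qquad F_L(P)=\{\nu\in\mathrm{Sub}(P):\Phi(\nu)>L\},$$

*with $\Phi(0)=0$. The diagram of this filtration is $\mathrm{PH}^\ell_*(P,w)$. The profile with bandwidth $r$ is*

$$w_r(t)=1-\frac{\min(t,R)^2}{2r^2},\qquad R=2\sqrt2\,r.$$

For $w_r$, the value $\Phi(\nu)$ is the mass of $\nu$ minus a penalty for its spread. For every profile $\Phi(\nu)\le m(\nu)$, so members of $F_L(P)$ have mass greater than $L$.

In the rest of this section $w=w_r$. Let $G_L(P)$ consist of the members of $F_L(P)$ whose support has diameter at most $R$.

**Lemma 1.** *For $L>0$, the inclusion $G_L(P)\subset F_L(P)$ is a homotopy equivalence.*

*Proof.* We repeatedly remove the outlying part of $\nu\in F_L(P)$. Write $m=m(\nu)$, $\rho=\nu/m$ and $Q=W(\rho,\rho)=\Phi(\nu)/m>0$. Set

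$$\chi=\min\{1,(1-4W\rho/Q)_+\}.$$

Let $\beta$ be the measure $\chi\nu$, scaled down if necessary to have mass $L/6$, so that $b=m(\beta)\le L/6$. It depends continuously on $\nu$.

Where $\chi>0$ we have $W\rho\le Q/4$, so $W(\nu,\beta)\le\Phi(\nu)b/4$. For $0\le t\le1$,

$$W(\nu-t\beta,\nu-t\beta)\ge\Phi(\nu)m-\tfrac12\Phi(\nu)tb-3t^2b^2\ge\Phi(\nu)(m-tb).$$

Hence the segment from $\nu$ to $\nu-\beta$ stays in $F_L(P)$.

This step either removes mass $L/6$ or leaves a measure concentrated on $\{W\rho>0\}$. That set has diameter at most $R$. Indeed, $d'=\min(d,R)$ is a metric, and any two points $y,y'$ of the set satisfy

$$d'(y,y')\le\|d'(y,\cdot)\|_{L^2(\rho)}+\|d'(y',\cdot)\|_{L^2(\rho)}<2\sqrt2\,r=R.$$

Within $\lceil6/L\rceil$ steps the second alternative must occur. Removing mass never enlarges the support. Concatenating this many steps therefore deforms $F_L(P)$ into $G_L(P)$ while keeping $G_L(P)$ inside itself. ∎

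**Corollary 2.** *Let $\mathcal R$ be the Rips complex of the sample with radius $\sqrt2r$, that is, with edges of length at most $R$. View its points as probability vectors $\lambda$ on the distinct observations. Then $\mathrm{PH}^\ell_*(P_n,w_r)$ is the diagram of the function on $\mathcal R$ given by*

$$\widehat f_r(\lambda)=\frac{\sum_{i,j}\lambda_i\lambda_j\big(1-d(X_i,X_j)^2/(2r^2)\big)}{\max_i\big(\lambda_i/P_n\{X_i\}\big)}.$$

*Proof.* The function $\Phi$ is homogeneous of degree one. Scale each $\nu\in G_L(P_n)$ up to its largest multiple in $\mathrm{Sub}(P_n)$. This is a deformation retraction onto a set which $\nu\mapsto\nu/m(\nu)$ identifies with $\{\widehat f_r>L\}$. These maps commute with the inclusions as $L$ varies. Now apply Lemma 1. ∎

The next theorem identifies the target in the classical settings. Its proof gives interleavings. The q-tameness of the modules in Definition 2 is proved independently in Theorem 7.

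**Theorem 3.**

1. *If $\mathbb X$ is a separable Hilbert space, then for all $P$ and $r>0$,*
$$\mathrm{PH}^0_*(P,w_r)=\mathrm{PH}^0_*(p_r),\qquad \mathrm{PH}^0_*(P_n,w_r)=\mathrm{PH}^0_*(\widehat p_r).$$
2. *If $\mathbb X$ is a closed connected Riemannian manifold of dimension $q$, there are $C,r_0>0$, depending only on $\mathbb X$, such that for $r\le r_0$,*
$$d_B\big(\mathrm{PH}^0_*(P,w_r),\mathrm{PH}^0_*(p_r)\big)\le Cr^2\sup_xP\big(\bar B(x,R)\big).$$
*If $P$ has a continuous density $p$, then $\mathrm{PH}^0_*(P,w_r)$, with levels divided by $C_Kr^q$, converges to $\mathrm{PH}^0_*(p)$ as $r\to0$.*

*Proof.* Let $e=0$ in case 1, and let $e$ be the displayed bound in case 2. Define

$$H(x,\nu)=\int\big(1-d(x,y)^2/r^2\big)\,d\nu(y),$$

so that $H(x,\nu)\le p_r(x)$ for $\nu\le P$. Let $\Phi^\circ$ be $\Phi$ without the truncation at $R$. Then $\Phi^\circ\le\Phi$, with equality for supports of diameter at most $R$.

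Suppose $\nu\ne0$ is supported in a closed ball of radius at most $R$. Then $H(\cdot,\nu)$ is concave along geodesics in that ball. It has a unique maximizer $c(\nu)$, the barycenter, which lies in the ball and varies continuously with $\nu$. On a manifold these facts hold for small $r$ [Afsari, 2011].

If $\nu\le P$ is supported in $\bar B(x,R)$, let $\bar y$ be its mean in normal coordinates at $x$. In these coordinates squared distances are distorted by $O(r^4)$, and not at all in case 1. The variance identity gives

$$\big|\Phi^\circ(\nu)-H(x,\nu)-m(\nu)\|\bar y\|^2/r^2\big|\le e. \tag{1}$$

Moreover $\bar y=0$ when $x=c(\nu)$.

Put $D_L=\{p_r>L\}$. Each $\nu\in G_L$ is supported in $\bar B(c(\nu),R)$, so (1) shows that $c$ maps $G_L$ into $D_{L-e}$.

For the other direction, fix $\delta>0$ and set $\nu_x=\min\{1,K_r(x,\cdot)/\delta\}P$. This measure is continuous in $x$, is supported in $\bar B(x,r)$, and satisfies $H(x,\nu_x)\ge p_r(x)-\delta$. By (1), $x\mapsto\nu_x$ maps $D_L$ into $G_{L-\delta-e}$ for $L>\delta+e$.

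We check the two compositions for $L>2(e+\delta)$.

* Let $x\in D_L$. On the geodesic from $x$ to $c(\nu_x)$, concavity gives $p_r\ge H(\cdot,\nu_x)>L-\delta$.
* Let $\nu\in G_L$. On the segment from $\nu$ to $\nu_{c(\nu)}$, the linear function $H(c(\nu),\cdot)$ exceeds $L-e-\delta$. By (1), the segment lies in $F_{L-2e-\delta}$.

By Lemma 1, the homology modules are $(e+\delta)$-interleaved. Let $\delta\to0$. The sample statement is the case $P=P_n$. For the last claim, $p_r/(C_Kr^q)\to p$ uniformly and $e=O(r^{q+2})$. ∎

In an arbitrary metric space, $G_L(P)$ contains all sub-measures of diameter at most $r$ and mass above $2L$. It is contained in the set of those of diameter at most $R$ and mass above $L$. It is thus a soft version of the filtration of Rips simplices by their size [Sheehy, 2012].

## 3 How to calculate a distribution-free confidence band

The usual argument compares two functions on one space. It does not apply here, since $\mathrm{Sub}(P)$ and $\mathrm{Sub}(P_n)$ may have only zero in common. We instead build a convex correspondence between them. The first lemma produces corresponding measures.

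**Lemma 4.** *Let $P,P'$ be probability measures. Let $\mathcal C$ be a convex set of pairs $(h,a)$, with $h$ bounded and measurable and $a\in\mathbb R$, such that $(P-P')h_+\le a$ for every pair. For each $\nu\in\mathrm{Sub}(P)$ there is $\nu'\in\mathrm{Sub}(P')$ with $(\nu-\nu')h\le a$ for all $(h,a)\in\mathcal C$.*

*Proof.* For a single pair, $\nu'=\mathbf 1_{\{h>0\}}P'$ works. The set $\mathrm{Sub}(P')$ is convex and weak-* compact in $L^\infty(P')$. The expression $(\nu-\nu')h-a$ is affine in $(h,a)$, and is affine and continuous in $\nu'$. The minimax theorem [Fan, 1953] therefore exchanges the minimum over $\nu'$ with the supremum over $\mathcal C$. ∎

Our test functions will depend on the data. Let $X'=(X_1',\dots,X_n')$ be an independent copy of the sample $X$, with empirical measure $P_n'$, and put $\Lambda=P+P_n+P_n'$.

The suprema below are measurable. Indeed, their classes can be approximated by countable families, using rational step profiles, rational weights on sample points and countable dense subsets of $L^1(P)$.

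**Lemma 5.** *Let $\mathcal A(X)\subset\mathcal A'(X,X')$ be uniformly bounded classes of functions with measurable suprema. Suppose $\mathcal A'$ is unchanged by every swap $X_i\leftrightarrow X_i'$. For convex increasing $\Theta$ and either sign,*

$$\mathbb E\,\Theta\Big(\sup_{h\in\mathcal A}\pm(P_n-P)h\Big)\le\mathbb E\,\Theta\Big(\frac2n\sup_{h\in\mathcal A'}\sum_i\sigma_ih(X_i)\Big).$$

*Proof.* Given $X$, we have $Ph=\mathbb E_{X'}P_n'h$ for $h\in\mathcal A(X)$. By Jensen's inequality we may replace $P$ by $P_n'$, and then enlarge $\mathcal A$ to $\mathcal A'$. By swap invariance, the resulting supremum has the law of

$$\sup_{h\in\mathcal A'}\frac1n\sum_i\sigma_i\big(h(X_i)-h(X_i')\big).$$

This is at most a sum of two suprema with the same law. Convexity of $\Theta$ finishes the proof. ∎

Fix $\ell\in(0,1]$. For a profile $w$, put $V=(W+1)/4$, so that $|V|\le1/2$. Define

$$\Gamma=\Big\{g:\ |g|\le\frac{P+P_n}{2\ell},\ |g|(\mathbb X)\le1\Big\},\qquad Z=\sup_{w,\ g\in\Gamma,\ t\in\mathbb R}\big|(P_n-P)(Vg-t)_+\big|.$$

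**Lemma 6.** *For $z>0$, $\ \mathbb P(Z\ge z)\le(24/\ell)\,e^{-nz^2/8}$.*

*Proof.* Since $|Vg|\le1/2$, we may restrict to $|t|\le1/2$. Let $Z^\pm$ be the two one-sided suprema. Define $\Gamma'$ like $\Gamma$, with $\Lambda$ in place of $P+P_n$. This set is swap invariant. For $\lambda>0$ and $\theta=2\lambda/n$, Lemma 5 and contraction give

$$\mathbb Ee^{\lambda Z^\pm}\le\mathbb E\exp\Big(\theta\sup_{w,\,g\in\Gamma',\,|t|\le1/2}\sum_i\sigma_i\big(Vg(X_i)-t\big)\Big). \tag{2}$$

Condition on $X,X'$. For $y\in\mathbb X$, order the sample by distance from $y$, breaking ties by index. Let $S_0=0,S_1,\dots,S_n$ be the partial sums of the signs in that order.

For every profile, the ordered values $V(X_i,y)$ are non-increasing. They are therefore a convex combination of the vectors $(\frac12,\dots,\frac12,-\frac12,\dots,-\frac12)$. Using $|a-b|+|a+b|=2\max(|a|,|b|)$, we obtain

$$\Big|\sum_i\sigma_iV(X_i,y)\Big|+\frac{|S_n|}2\le M(y):=\max_{0\le j\le n}\max\{|S_j|,|S_n-S_j|\}.$$

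The reflection inequality $\mathbb P(\max_jS_j\ge u)\le2\mathbb P(S_n\ge u)$ holds for all real $u$. Since $M(y)$ is the largest of four such maxima, $\mathbb E_\sigma e^{\theta M(y)}\le8e^{n\theta^2/2}$.

For $g\in\Gamma'$, choose a probability measure $\rho$ with $|g|\le\rho\le\Lambda/(2\ell)$. The sum in (2) is at most $\int M\,d\rho$, and

$$e^{\theta\int M\,d\rho}\le\int e^{\theta M}d\rho\le\frac1{2\ell}\int e^{\theta M}d\Lambda.$$

The last expression does not depend on $w,g,t$. As $\Lambda$ has mass 3, we get $\mathbb Ee^{\lambda Z^\pm}\le(12/\ell)e^{2\lambda^2/n}$. Apply Markov's inequality with $\lambda=nz/4$ to each sign. ∎

**Theorem 7.** *Under Assumption 1, the modules of Definition 2 are q-tame. For all $n\ge1$, $\alpha\in(0,1)$ and $\ell\in(0,1]$, with probability at least $1-\alpha$,*

$$\sup_w\ d_B\big(\mathrm{PH}^\ell_*(P_n,w),\mathrm{PH}^\ell_*(P,w)\big)\le23\sqrt{\frac{\log(24/(\alpha\ell))}n}. \tag{3}$$

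*For the whole diagrams $\mathrm{PH}^0_*$, the same statement holds with right-hand side $23\sqrt{\log(24\sqrt n/\alpha)/n}$.*

*Proof.* Put $z=\sqrt{8\log(24/(\alpha\ell))/n}$ and $\varepsilon=8z$, which is less than the right-hand side of (3). By Lemma 6, $Z<z$ with probability at least $1-\alpha$. Work on this event and fix any profile.

For $\nu\in\mathrm{Sub}(P)$ and $\nu'\in\mathrm{Sub}(P_n)$, write $\nu\sim\nu'$ if

$$m(\nu)=m(\nu')>\ell\quad\text{and}\quad\sup_{g\in\Gamma}|V(\nu-\nu',g)|<z.$$

We call such measures partners. The set of pairs of partners is convex.

*Every measure of mass above $\ell$, on either side, has a partner.* Apply Lemma 4 to the pairs $(Vg-t,Z)$ with $g\in\Gamma$ and $t\in\mathbb R$. Letting $t\to\pm\infty$ forces equal masses. The bound on absolute values follows because $\Gamma=-\Gamma$.

*Partners have close values.* If $\nu\sim\nu'$ have mass $m$, then $\rho=(\nu+\nu')/(2m)$ belongs to $\Gamma$. Hence

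$$|\Phi(\nu)-\Phi(\nu')|=2|W(\nu-\nu',\rho)|=8|V(\nu-\nu',\rho)|<\varepsilon. \tag{4}$$

*Partners can be chosen continuously.* Let $\nu_0\sim\nu_0'$ have mass $m_0$. To a measure $\nu$ of mass $m$ assign

$$\frac m{m_0}\nu_0'\ \text{ if }m\le m_0,\qquad \nu_0'+\frac{m-m_0}{1-m_0}(P_n-\nu_0')\ \text{ if }m>m_0.$$

This assignment is continuous, and it gives a partner of $\nu$ when $\nu$ is close to $\nu_0$. The partners of a given measure form a convex set. A locally finite partition of unity therefore combines these assignments into a continuous map $\psi$ with $\nu\sim\psi(\nu)$ whenever $m(\nu)>\ell$. Likewise there is a continuous $\psi'$ with $\psi'(\nu')\sim\nu'$.

*These maps interleave the filtrations.* Let $L\ge\ell$. By (4), $\psi$ maps $F_L(P)$ into $F_{L-\varepsilon}(P_n)$. For $\nu\in F_L(P)$, both $\nu$ and $\psi'\psi(\nu)$ are partners of $\psi(\nu)$, and so is every measure on the segment between them. By (4), that segment lies in $F_{L-2\varepsilon}(P)$. Thus $\psi'\psi$ is homotopic to the inclusion, and the same argument applies to $\psi\psi'$.

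The maps do not depend on $L$, so the modules cut at $\ell$ are $\varepsilon$-interleaved in every degree. To interleave the modules cut at zero, we only need the maps on $F_L$ for $L>\varepsilon$. They are available when $\ell\le\varepsilon$, in particular when $\ell=n^{-1/2}$.

Finally, $F_L(P_n)$ is a finite-dimensional semialgebraic set, so its homology has finite rank. The event $Z<z$ is nonempty for every $n$. Hence the population module is interleaved arbitrarily closely with modules of finite rank, and is q-tame. Stability gives both bounds. ∎

**Remark 8.** One event covers all bandwidths. We may therefore choose $r$ after inspecting the ordinary Rips diagram, as Shin [2016] does, and retain coverage for the chosen bandwidth. We do not know whether the logarithm in the bound for the whole diagram can be removed.

**Remark 9.** In $\mathbb R^q$ with $q$ fixed, $\{\widehat p_r>L\}$ is a union of polynomially many balls, one for each subset of the sample cut out by an $r$-ball. Their nerve gives the diagram exactly. In general, $\Phi$ is 7-Lipschitz in total variation, so dividing $\mathrm{Sub}(P_n)$ into at most $N^n$ boxes gives the diagram to within $7/N$. This computation is exponential in $n$.

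## 4 How to calculate the band by bootstrap

The constant in (3) is conservative. We now obtain a band of the form $\widehat C_\alpha/\sqrt n$, with no term $\widehat c_r$.

Fix a profile $w$ and $\ell\in(0,1/2)$. For $\nu\neq0$ and $\rho=\nu/m(\nu)$, the derivative of $\Phi$ at $\nu$ is

$$f_\nu=2W\rho-W(\rho,\rho).$$

More precisely, expanding the quadratic form gives

$$\Phi(\nu')=\nu'f_\nu+\frac{W(\zeta,\zeta)}{m(\nu')},\qquad\zeta=\nu'-m(\nu')\rho. \tag{5}$$

The function $(f_\nu)_+$ plays the role of a kernel centered at $\nu$. In Hilbert space, for $w_r$ without truncation, it equals $K_r(c(\nu),\cdot)$.

Let $\mathcal F=\{f_\nu:\nu\in\mathrm{Sub}(P),\ m(\nu)\ge\ell\}$, and define $\mathcal F_n$ in the same way from $P_n$. With independent standard normal multipliers $\gamma_i$, put

$$T_n=\sqrt n\sup_{f\in\mathcal F}|(P_n-P)f_+|,\qquad T_n^*=\sup_{f\in\mathcal F_n}\Big|\frac1{\sqrt n}\sum_i\gamma_i\big(f_+(X_i)-P_nf_+\big)\Big|.$$

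Let $\widehat C_\alpha$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data. It depends only on the pairwise distances.

**Theorem 10.** *Under Assumption 1, fix $P$, $w$, $\ell\in(0,1/2)$ and $\alpha\in(0,1)$. Then*

$$\sqrt n\,d_B\big(\mathrm{PH}^\ell_*(P_n,w),\mathrm{PH}^\ell_*(P,w)\big)\le T_n+o_{\mathbb P}(1).$$

*If $\mathrm{Var}_P(f_+)>0$ for some $f\in\mathcal F$, then*

$$\limsup_{n\to\infty}\mathbb P\Big(d_B\big(\mathrm{PH}^\ell_*(P_n,w),\mathrm{PH}^\ell_*(P,w)\big)>\widehat C_\alpha/\sqrt n\Big)\le\alpha.$$

*Proof.* Constants $C$ depend only on $\ell$. We use an auxiliary parameter $0<\eta<\ell^2/3$. Call a random quantity $Y_{n,\eta}$ *negligible* if $\lim_{\eta\to0}\limsup_n\mathbb P(|Y_{n,\eta}|>\delta)=0$ for all $\delta>0$. For a class $\mathcal A$, write

$$\mathfrak g(\mathcal A)=\mathbb E_\gamma\sup_{h\in\mathcal A}\Big|n^{-1/2}\sum_i\gamma_ih(X_i)\Big|.$$

The central limit theorem for the bounded $L^2(P)$-valued variable $W(X_1,\cdot)$ shows that $\mathcal F$ is a Donsker class. It is also uniformly bounded. We use the following standard consequences [van der Vaart and Wellner, 1996, Lemmas 2.3.11 and 2.9.1, Theorems 2.9.6 and 2.10.6].

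* The class $\mathcal F$ is totally bounded in $L^2(P)$. If $\mathcal F^\delta$ is the set of differences of its members with $L^2(P)$ norm at most $\delta$, then $\lim_{\delta\to0}\limsup_n\mathbb E\,\mathfrak g(\mathcal F^\delta)=0$.
* The variable $T_n$ converges in law to the supremum norm $T$ of a tight centered Gaussian process.
* With $\mathcal F$ in place of $\mathcal F_n$, the conditional law of $T_n^*$ converges in probability to the law of $T$.

*Step 1: test functions.* Choose a Borel partition $A_1,\dots,A_J$ and a symmetric function $W'$, constant on each $A_i\times A_j$, such that $|W'|\le3$ and $U=W-W'$ has $L^2(P\otimes P)$ norm at most $\eta^2$. Let $\mathcal H$ be the convex symmetric class of functions

$$a_0+J^{-1/2}\sum_{j=1}^Ja_j\mathbf 1_{A_j}+Wg+\eta^{-2}Ug',\qquad|a_j|\le1,\quad|g|,|g'|\le P+P_n.$$

Define $\mathcal H'$ with $\Lambda$ in place of $P+P_n$. For $n\ge\eta^{-4}$,

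$$\mathbb E\,\mathfrak g(\mathcal H')\le C,\qquad\mathbb E\sup_{h\in\mathcal H'}P_nh^2\le C. \tag{6}$$

To see this, note that the indicator terms are bounded by 1 and contribute at most $J^{-1/2}\sum_j\sqrt{P_n(A_j)}\le1$ to $\mathfrak g$. For the functions $Ug'$, Cauchy–Schwarz bounds both $\mathfrak g^2$ and $\sup P_n(Ug')^2$ by $3\int P_nU(\cdot,y)^2\,d\Lambda(y)$. This has mean at most $9\eta^4+108/n$. The functions $Wg$ are handled in the same way.

Put $Z_1=\sup_{h\in\mathcal H}|(P_n-P)h_+|$. Averages with random signs are bounded by a constant times Gaussian averages. Hence Lemma 5, contraction and (6) give $\sqrt n\,\mathbb EZ_1\le C$.

*Step 2: small perturbations.* Let

$$\mathcal D=\{(f+2\eta h)_+-f_+:f\in\mathcal F,\ h\in\mathcal H'\}.$$

Cover $\mathcal F$ by $N$ balls of $L^2(P)$ radius $\delta$, with centers $f_a\in\mathcal F$. Let $Y_a$ be the supremum of the absolute Gaussian sum over the part of $\mathcal D$ coming from ball $a$. Adding and subtracting $(f_a)_+$ and using contraction gives

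$$\mathbb E_\gamma Y_a\le C\big(\mathfrak g(\mathcal F^\delta)+\eta\,\mathfrak g(\mathcal H')\big).$$

The Gaussian Poincaré inequality gives $\mathrm{Var}_\gamma Y_a\le4\eta^2\sup_{\mathcal H'}P_nh^2$. Taking the maximum over $a$ and using (6),

$$\mathbb E\,\mathfrak g(\mathcal D)\le C\,\mathbb E\,\mathfrak g(\mathcal F^\delta)+C\eta\sqrt N.$$

Here $N$ does not depend on $\eta$. Letting $n\to\infty$, then $\eta\to0$, then $\delta\to0$, we get

$$\lim_{\eta\to0}\limsup_n\mathbb E\,\mathfrak g(\mathcal D)=0. \tag{7}$$

*Step 3: comparing $\mathcal F_n$ with $\mathcal F$.* Let $\kappa_n=\sum_j|P_n(A_j)-P(A_j)|$, which tends to zero in probability. Take a sub-measure $\nu$ of one of $P,P_n$ with mass at least $\ell$. There is a sub-measure $\nu'$ of the other with the same mass and $\sum_j|\nu(A_j)-\nu'(A_j)|\le2\kappa_n$: match as much mass as possible in each cell, then add the remainder.

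Let $\rho,\rho'$ be their normalizations. Then $f_\nu-f_{\nu'}$ is the sum of three terms:

* a step function bounded by $C\kappa_n$;
* the function $2U(\rho-\rho')$, where $|\rho-\rho'|\le(P+P_n)/\ell$;
* the constant $U(\rho',\rho')-U(\rho,\rho)$.

By the law of large numbers for $\iint|U|\,dP_n\,dP_n$, this constant is uniformly at most $3\eta^2/\ell^2$ in absolute value, with probability tending to one. Since $\eta<\ell^2/3$, with probability tending to one

$$\mathcal F_n\subset\mathcal F+\eta\mathcal H,\qquad\mathcal F\subset\mathcal F_n+\eta\mathcal H. \tag{8}$$

Define

$$\Delta=\sup\{|(P_n-P)(f+\eta h)_+|:f\in\mathcal F\cup\mathcal F_n,\ h\in\mathcal H\}.$$

By (7), (8) and Lemma 5, $\sqrt n\Delta-T_n$ is negligible. By (7) and (8), replacing $\mathcal F_n$ by $\mathcal F$ changes $T_n^*$ by a negligible amount, the centering term being controlled by (6). This change does not depend on $\eta$, so it is $o_{\mathbb P}(1)$.

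*Step 4: the maps.* For a signed measure $\xi$, put $\|\xi\|=\sup_{h\in\mathcal H}\xi h$. We have $\mathcal F\cup\mathcal F_n\subset C_0\mathcal H$ with $C_0=2/\ell$. Set $b=2C_0Z_1/\eta$.

Given $\nu\in\mathrm{Sub}(P)$ with mass at least $\ell$, consider the convex set of pairs

$$\big(\lambda f_\nu+(1-\lambda)h,\ \lambda\Delta+(1-\lambda)b\big),\qquad\lambda\in[0,1],\ h\in\mathcal H.$$

They satisfy the hypothesis of Lemma 4 with $P'=P_n$. If $1-\lambda\le\eta\lambda$, this follows from the definition of $\Delta$. Otherwise $1-\lambda\ge\eta/2$, the first component lies in $C_0\mathcal H$, and $C_0Z_1\le(1-\lambda)b$. We obtain $\nu'\in\mathrm{Sub}(P_n)$ with

$$(\nu-\nu')f_\nu\le\Delta,\qquad\|\nu-\nu'\|\le b. \tag{9}$$

Increase $\Delta$ and $b$ by $1/n$. The same $\nu'$ then works throughout a neighborhood of $\nu$. Conditions (9) are convex in $\nu'$, so a partition of unity gives a continuous choice $\nu'=\psi(\nu)$. Construct $\psi'$ in the opposite direction in the same way.

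*Step 5: the interleaving.* With probability tending to one, $2b\le\ell/2$. Let each of $\nu,\nu'$ be a sub-measure of $P$ or of $P_n$, with $m(\nu)\ge\ell$, and suppose that $\xi=\nu'-\nu$ has $\|\xi\|\le2b$. By the definition of $\mathcal H$,

$$|W(\xi,\xi)|\le3J\|\xi\|^2+\eta^2\|\xi\|,\qquad|\xi(\mathbb X)|\le\|\xi\|,\qquad|W(\xi,\rho)|\le\|\xi\|/\ell.$$

In (5) we have $\zeta=\xi-\xi(\mathbb X)\rho$ and $m(\nu')\ge\ell/2$. Therefore

$$|\Phi(\nu')-\nu'f_\nu|\le e:=C(Jb^2+\eta^2b). \tag{10}$$

Since $\sqrt n\,\mathbb EZ_1\le C$, the quantity $\sqrt n\,e$ is negligible.

As $\nu f_\nu=\Phi(\nu)$, (9) and (10) show that each of $\psi,\psi'$ lowers $\Phi$ by at most $\Delta+e$. Put $\varepsilon=\Delta+2e$, and let $\nu\in F_L(P)$ with $L>\ell+2\varepsilon$. Then

$$\Phi(\psi'\psi(\nu))>L-2\Delta-2e,\qquad\|\psi'\psi(\nu)-\nu\|\le2b.$$

By (10), $\Phi$ is within $e$ of an affine function on the segment from $\nu$ to $\psi'\psi(\nu)$. The segment therefore lies in $F_{L-2\varepsilon}(P)$. The other composition is symmetric, so $d_B\le\Delta+2e$. Letting $\eta\to0$ proves the first claim.

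Under the variance condition, the distribution function of $T$ is continuous, and is strictly increasing on $[0,\infty)$ [Gaenssler et al., 2007]. By Step 3, $\widehat C_\alpha$ converges in probability to the $(1-\alpha)$-quantile of $T$. The second claim follows. ∎

### 4.1 Toy examples

**Two points: the bootstrap band cannot be uniformly narrowed.** Let $P$ put masses $\theta$ and $1-\theta$, both above $\ell$, on two points of the line at distance $3r$. Take $w=w_r$, and let $\widehat\theta$ be the empirical mass of the first point. By Theorem 3 there are two bars, born at $\theta$ and $1-\theta$ and ending at $\ell$.

For $\rho=(a,1-a)$, the function $f_\nu$ takes the values $1-8(1-a)^2$ and $1-8a^2$. Hence $T_n=\sqrt n|\widehat\theta-\theta|$, and this equals $\sqrt n\,d_B$ with probability tending to one. The error probability in Theorem 10 therefore tends exactly to $\alpha$.

**Two points: the rate is optimal.** For any $\ell\in[0,1/2)$, compare $\theta=1/2$ with $\theta=1/2+1/(4\sqrt n)$. The longest bars differ in length by $1/(4\sqrt n)$, so the diagrams are at least $1/(8\sqrt n)$ apart. By Pinsker's inequality, the two sample laws have total variation distance at most $1/\sqrt8$. Every estimator thus errs by at least $1/(16\sqrt n)$, with probability above $1/4$, under one of the two distributions.

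**Coordinate vectors: the classical target has no distribution-free band.** Let $\mathbb X=c_0$ with the supremum norm and unit vectors $e_i$. Let $P_0$ be uniform on $\{\pm re_i:i\le N\}$. The open $r$-balls around $re_i$ and $-re_i$ are disjoint, so $p_r\le1/2$ everywhere.

For $\tau\in\{\pm1\}^N$, let $P_\tau$ put mass $1/N$ at $x_\tau=\frac r2\sum_i\tau_ie_i$ and spread the rest uniformly over the points $r\tau_ie_i$. Now $p_r(x_\tau)\ge3/4$. The diagrams $\mathrm{PH}^0_0(p_r)$ under $P_0$ and $P_\tau$ are therefore at least $1/4$ apart.

Draw $\tau$ uniformly and then sample from $P_\tau$. This can be coupled with sampling from $P_0$ so that the samples agree unless an index repeats or $x_\tau$ is drawn. That event has probability at most $2n^2/N$. Letting $N\to\infty$, every estimator $\widehat D$ satisfies, for every $n$,

$$\sup_P\ \mathbb P\Big(d_B\big(\widehat D,\mathrm{PH}^0_0(p_r)\big)\ge1/8\Big)\ge1/2.$$

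The same argument applies to the Rips complex of the support of $P$, filtered by the values of $p_r$ at its vertices. So neither classical target admits a shrinking distribution-free band in general metric spaces. The filtration of Definition 2 does, and it has the same diagram as $p_r$ in Hilbert space.
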